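# Stochastic Nonlinear Control from Noisy Measurements in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies globally optimal control of nonlinear stochastic systems whose state is measured in noise. For additive Gaussian noise and bounded, otherwise arbitrary, measurable dynamics, we give a fully polynomial-time randomized approximation scheme when the dimension, the number of actions and the noise ratio are fixed. It rests on two results for general partially observed Markov decision processes (POMDPs). The first is a necessary and sufficient condition for the Bayes filter to forget its prior uniformly, in which case it forgets exponentially fast. The second is a planner that does not enumerate observation sequences. It solves observable POMDPs with a fixed number of actions in polynomial time, where earlier bounds were quasipolynomial. Finally, assuming the randomized exponential time hypothesis, the problem in dimension $d$ ceases to be solvable in singly exponential time once the ratio of sensor noise to process noise exceeds order $(\log d/d)^{1/4}$.

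## I. Introduction

Controlling a stochastic nonlinear system through a noisy sensor is a basic problem of control theory. Estimation and control do not separate in general, so dynamic programming must run on the infinite-dimensional space of posterior distributions [2]. Practical designs, such as certainty equivalence with an extended Kalman filter, give up global optimality. Even finite POMDPs are PSPACE-hard [3].

Recently, Ren et al. [1] showed that Gaussian process noise opens *state*-feedback control to global analysis. The noise induces features in which value functions are linear. Under coverage conditions, truncating these features gives guarantees that are polynomial for each fixed dimension and need no smoothness of the dynamics. This raises the question of whether noise still makes nonlinear control tractable when the controller cannot see the state.

The main existing approach is to plan over a window of recent measurements [4], [5]. It falls short in two ways. *Theoretically*, its rates require either strong mixing or a sensor that separates all pairs of distributions. Here the mixing coefficient can be exponentially small in the size of the state space, and a Gaussian sensor nearly erases high frequencies. *Computationally*, even a window of logarithmic length takes quasipolynomially many values after quantization.

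**Our contributions.** Let $\rho$ be the ratio of the standard deviations of sensor noise and process noise.

- We prove that a filter forgets exponentially fast unless the system can store a bit that is both preserved by the dynamics and hidden from the sensor (Theorem 1). If the whole state is measured in Gaussian noise, the rate depends only on $d$ and $\rho$, for every measurable dynamics and every controller (Proposition 1).
- We give a planner whose cost is exponential in the window length only through the number of actions (Theorem 2).
- Together these give a fully polynomial scheme for nonlinear output feedback when $d$, $\rho$ and the number of actions are fixed (Theorem 3). No coverage, mixing or continuity is assumed. Partial-state sensors are covered under a deterministic observability condition.
- For $\rho\le1$, our running time is doubly exponential in $d\rho^4$. Under the randomized exponential time hypothesis, this is necessary (Theorem 4).

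### A. Related Work in Filtering and POMDPs

The closest work is by Golowich, Moitra and Rohatgi [5], building on [6]. For $\alpha$-observable POMDPs with $S$ states, $A$ actions, $Y$ observations and horizon $H$, they plan in time $(AY)^{O(L)}$, up to polynomial factors. Their window length is $L=O(\alpha^{-4}\log(SH/\epsilon))$, or has $\alpha^{-2}$ in place of $\alpha^{-4}$ at the price of a further logarithm. We obtain $A^{O(L)}$ with $L=O(\alpha^{-2}\log(SAH/\epsilon))$, as a special case of a weaker hypothesis.

Finite-window control under Dobrushin-type conditions is studied in [4], [7]. Exponential forgetting for nonergodic models is known under Lipschitz-type assumptions, with model-dependent rates [8], [9]. Van Handel proves stability without rates under informative observations or detectability [10], [11]. Our condition can be read as a quantitative form of detectability. Other control guarantees assume decodability from a window [12], or bound the loss by a filtering or estimation error in smooth models [13], [14].

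Several of our tools are borrowed. Lemma 2 adapts nested multilevel Monte Carlo [15]–[17], and we claim no novelty for it. Reweighting one sample for all states is Rust's idea [18], and dominating all controllers by random actions appears in [19]. Identity (5) is a form of a known integral representation of relative entropy [20]. The lower bound combines wiretap codes [21], [22] with a satisfiability reduction in the style of [3], [5].

## II. Problem Setup and Preliminaries

In this section, we state the control problem and introduce the quantity that governs its difficulty.

### A. Output-Feedback Control Problem

We consider
$$s_{t+1}=f(s_t,a_t)+\sigma\xi_t,\qquad y_{t+1}=g(s_{t+1})+\tau\zeta_t,\qquad s_0\sim\mu_0. \tag{1}$$
Here $s_t,y_t\in\mathbb R^d$, $\sigma,\tau>0$, and $\xi_t,\zeta_t$ are independent standard Gaussian vectors. There are $A\ge2$ actions. The dynamics $f$ and the reward $r(s,a)\in[0,1]$ are measurable. The sensor $g$ is 1-Lipschitz with $g(0)=0$, padded with zeros if it has fewer than $d$ outputs. We call $g(s)=s$ the *direct sensor*.

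A controller $\pi$ chooses $a_t$, possibly at random, from the history $(a_0,y_1,\dots,a_{t-1},y_t)$. For $\gamma\in(0,1)$, define
$$J^\pi(\mu)=(1-\gamma)\,\mathbb E^{\pi,\mu}\sum_{t\ge0}\gamma^tr(s_t,a_t),\qquad V(\mu)=\sup_\pi J^\pi(\mu).$$
With total variation distance $\mathrm{TV}\in[0,1]$, we have $|V(\mu)-V(\nu)|\le \mathrm{TV}(\mu,\nu)$. We write
$$H=\frac1{1-\gamma},\qquad \rho=\frac\tau\sigma,\qquad \kappa=d\min\{\rho^4,\rho\}.$$

Arithmetic operations, random draws (including from $\mu_0$) and evaluations of $f,g,r$ have unit cost. An algorithm *solves the problem to accuracy $\epsilon\in(0,1)$ in time $T$* if, within $T$ operations, it returns

- an estimate of $V(\mu_0)$ with expected absolute error at most $\epsilon$, and
- a controller that uses at most $T$ operations per step and has expected value at least $V(\mu_0)-\epsilon$.

The following assumption, taken from [1], is needed for computation but not for filtering.

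**Assumption 1 (Bounded dynamics).** $\|f(s,a)\|\le c_f$ for all $s,a$. We set $R=(c_f+\sigma+\tau)/\min\{\sigma,\tau\}$.

### B. Filters and Leakage

Consider any POMDP on standard Borel spaces, with transition kernels $T_a$ and observation density $o(y|s)$. For a finite signed measure $m$, let
$$(M_{a,y}m)(ds)=o(y|s)\,(mT_a)(ds).$$
For a history $z$, let $M_z$ be the composition of these positive linear maps. Write $|m|$ for the mass of a nonnegative measure. After a history $z$ of length $t$, the filter started from $\mu$ is $b^\mu_t=M_z\mu/|M_z\mu|$.

Under a deterministic controller $\pi$, the history is a function of $y_{1:t}$. Let $P^{\pi,\mu}_t$ be the law of $(y_{1:t},s_t)$, namely $dy_{1:t}\,(M_z\mu)(ds)$. Let $Q^{\pi,\mu}_t$ be the law of $y_{1:t}$.

**Definition 1 (Leakage).** The $k$-step leakage is
$$\ell_k=\inf_{\pi,\mu,\nu}\ \max\Big\{1-\mathrm{TV}(P_k^{\pi,\mu},P_k^{\pi,\nu}),\ \mathrm{TV}(Q_k^{\pi,\mu},Q_k^{\pi,\nu})^2\Big\},$$
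where the infimum is over deterministic controllers and pairs of priors.

Think of the choice between $\mu$ and $\nu$ as a bit. The first term measures how much of it the dynamics destroy, and the second how much the sensor reveals.

For $k=1$, the first distance equals $\mathrm{TV}(\mu T_a,\nu T_a)$. A POMDP is *$\alpha$-observable* [5] if its sensor retains at least a fraction $\alpha$ of the distance between any two state distributions. In that case
$$\ell_1\ge\min_{x\in[0,1]}\max\{1-x,\alpha^2x^2\}\ge\alpha^2/4. \tag{2}$$

## III. Control with Shared Sample Trees

We first replace (1) by a finite model. We then describe a sampling estimator for short problems and share its samples among all beliefs. This leads to *Shared-Tree Control* (STC) in Algorithm 1.

### A. Finite-dimensional Approximation

Fix $\delta\in(0,1)$, and tile $\mathbb R^d$ by cubes of side $h=\delta\min\{\sigma,\tau\}/d$. Keep the cubes that meet the ball of radius $c_f+(\sigma+\tau)\sqrt{d/\delta}$ about the origin. Let $[x]$ be the cube containing $x$, or a fixed kept cube if $x$ lies in none.

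The observations of the finite model are the kept cubes. Its states are the kept cubes and one initial state, so their number is $S=(dR/\delta)^{O(d)}$. Let $\mathsf U(i)$ be the uniform law on cube $i$, or $\mu_0$ if $i$ is the initial state.

With $s\sim\mathsf U(i)$, the transition from $(i,a)$ is the law of $[f(s,a)+\sigma\xi]$, the observation at $i$ has the law of $[g(s)+\tau\zeta]$, and the reward is $\mathbb E\,r(s,a)$. Using $\mathrm{poly}(S,A,1/\delta)$ samples, we estimate all these laws and rewards to within $\delta$, with probability at least $1-\delta$.

**Lemma 1 (Approximation error).** *Under Assumption 1, on this event:*

1. *The optimal values of the estimated model and of (1) differ by at most $8H\delta$. The same holds for the two values of any controller that uses only the quantized measurements $[y_t]$.*
2. *The $k$-step leakage of the estimated model is at least $\ell_k-28k\delta$.*

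The proof is in Appendix A.

### B. Multilevel Sample Trees

Consider a problem of depth $L$. At history $z$, action $a$ leads to a random extension $z'=(z,a,y)$. Histories of length $L$ are leaves and carry a payoff $F(z)\in[0,1]$. Put $W=F$ at leaves and $W(z)=\max_a\mathbb E[W(z')\mid z,a]$ elsewhere.

Let $c=\lceil\log_4(19A)\rceil$ and $\hat W_0=0$. For $n\ge1$, set $\hat W_n=F$ at leaves, and elsewhere set
$$\hat W_n(z)=\max_a\sum_{l=1}^{n+c}\frac1{8^{n+c-l}}\sum_{i=1}^{8^{n+c-l}}\Big(\hat W_l(z'_{a,l,i})-\hat W_{l-1}(z'_{a,l,i})\Big).$$
The $z'_{a,l,i}$ are independent extensions of $(z,a)$, and each recursive call uses fresh randomness. The histories drawn in computing $\hat W_n(\emptyset)$ form a *level-$n$ tree*. This tree does not depend on $F$.

**Lemma 2 (cf. [16], [17]).** *For every $F$, $\mathbb E(\hat W_n(z)-W(z))^2\le4^{-n}$. A level-$n$ tree involves at most $A^{18L}16^n$ calls.*

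*Proof.* Both claims are clear at leaves and for $n=0$. We induct on the remaining depth. For each action, the mean telescopes, so the bias is at most $2^{-n-c}$. The variance is at most
$$\sum_{l=1}^{n+c}9\cdot4^{-l}\,8^{-(n+c-l)}\le18\cdot4^{-n-c}.$$
Summing over actions bounds the mean squared error by $19A\cdot4^{-n-c}\le4^{-n}$.

If a level-$l$ estimate one step deeper takes at most $N16^l$ calls, then $\hat W_n(z)$ takes at most $1+4AN16^{n+c}\le A^{18}N16^n$. ∎

### C. Sharing One Tree among All Beliefs

Fix a finite POMDP with $S$ states, and let $\nu$ be the uniform prior. We grow trees from the *reference dynamics*, which extend $(z,a)$ by $y$ with probability $|M_{(z,a,y)}\nu|/|M_z\nu|$. A leaf $z$ has the reference belief $\beta_z=M_z\nu/|M_z\nu|$.

For a belief $b$ and a function $U$ from beliefs to $[0,1]$, define the payoff
$$F_{b,U}(z)=(1-\gamma)\sum_{t<L}\gamma^t\frac{\langle r(\cdot,a_t),M_{z_t}b\rangle}{|M_{z_t}\nu|}+\gamma^L\frac{|M_zb|}{|M_z\nu|}\,U(\beta_z), \tag{3}$$
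where $z_t$ is the prefix of $z$ of length $t$. Since $b\le S\nu$, this payoff lies in $[0,S]$. The points at which $U$ is evaluated do not depend on $b$, so one table serves every belief.

> **Algorithm 1: Shared-Tree Control (STC), value estimation**
>
> **Data:** a finite POMDP, a belief $b$, an accuracy $\epsilon$, and $k,\ell$ with $0<\ell\le\ell_k$.
>
> 1. Set $\eta=\epsilon/(6H)$, $L=k\lceil\ell^{-1}\log(S/\eta^4)\rceil$, $n=\lceil\log_2(S^2A^L/\eta)\rceil$ and $K=1+\lceil H\log(2/\epsilon)\rceil$.
> 2. Draw independent level-$n$ trees $\mathcal T_1,\dots,\mathcal T_K$ of depth $L$ from the reference dynamics. Set $U_0=0$.
> 3. For $j=1,\dots,K$, define $U_j(b')$ as $S\hat W_n(\emptyset)$, computed on $\mathcal T_j$ with payoff $F_{b',U_{j-1}}/S$ and clipped to $[0,1]$. If $j<K$, tabulate $U_j(\beta_z)$ for the leaves $z$ of $\mathcal T_{j+1}$.
> 4. Return $U_K(b)$.

The STC controller runs the filter of the finite model. At each step, it calls Algorithm 1 on every possible next belief, with accuracy $\epsilon/(2AH)$ and fresh randomness. It then acts greedily in the Bellman equation.

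## IV. Theoretical Analysis

The two difficulties are that Bayes' rule is nonlinear and that multilevel estimators can amplify errors in their inputs. Section IV-A handles the first by working with signed, unnormalized measures. Section IV-B handles the second by propagating errors only through an exact operator. Section IV-C gives the lower bound.

### A. Error Analysis for Filtering

For a finite signed measure with Jordan decomposition $m=m^+-m^-$, define
$$\Phi(m)=\sqrt{|m^+|\,|m^-|}.$$

**Lemma 3 (Contraction).** *For every deterministic controller and all $k,t$,*
$$\int\Phi(M_zm)\,dy_{1:t}\le(1-\ell_k)^{\lfloor t/k\rfloor/2}\,\Phi(m).$$

*Proof.* If $\Phi(m)=0$, then $M_zm$ has one sign and both sides vanish. Otherwise write $m^+=p\mu$ and $m^-=q\nu$, with probability measures $\mu,\nu$. Positivity gives $(M_zm)^+\le pM_z\mu$ and $(M_zm)^-\le qM_z\nu$. Le Cam's inequality then gives
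$$\int\Phi(M_zm)\,dy_{1:t}\le\sqrt{pq}\int\sqrt{|M_z\mu|\,|M_z\nu|}\,dy_{1:t}\le\sqrt{pq}\,\sqrt{1-\mathrm{TV}(Q_t^{\pi,\mu},Q_t^{\pi,\nu})^2}.$$

For a second bound, let $w$ be the mass of $pP_t^{\pi,\mu}\wedge qP_t^{\pi,\nu}$. The integrals of $|(M_zm)^+|$ and $|(M_zm)^-|$ are $p-w$ and $q-w$. Also $w\ge\min\{p,q\}\,(1-\mathrm{TV}(P_t^{\pi,\mu},P_t^{\pi,\nu}))$. By Cauchy–Schwarz,
$$\int\Phi(M_zm)\,dy_{1:t}\le\sqrt{(p-w)(q-w)}\le\sqrt{pq}\,\sqrt{\mathrm{TV}(P_t^{\pi,\mu},P_t^{\pi,\nu})}.$$

Both factors multiplying $\sqrt{pq}=\Phi(m)$ are at most one. For $t=k$, one of them is at most $\sqrt{1-\ell_k}$. After any history, the controller continues as a deterministic controller, so we may iterate over blocks of length $k$. ∎

**Theorem 1 (Forgetting).** *The following hold in any POMDP as in Section II-B.*

*(i) If $\mu\le B\nu$, then for every controller and all $k,t$,*
$$\mathbb E^{\pi,\mu}\,\mathrm{TV}(b_t^\mu,b_t^\nu)\le B^{1/4}(1-\ell_k)^{\lfloor t/k\rfloor/4}. \tag{4}$$

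*(ii) For every $t\ge1$, the supremum of the left side over all $\pi$ and $\mu\le2\nu$ is at least $\frac12(1-\ell_t-\sqrt{\ell_t})$.*

*Thus this supremum either decays exponentially or is at least $1/2$ at all times. It decays if and only if $\ell_k>0$ for some $k$.*

*Proof.* (i) By conditioning on the controller's randomness, we may take $\pi$ deterministic. For nonzero finite measures $p\ll q$, we claim that
$$|p|\,\mathrm{KL}\Big(\frac p{|p|}\Big\|\frac q{|q|}\Big)=\int_0^\infty\min\big\{|(p-\lambda q)^+|,\ |(p-\lambda q)^-|\big\}\,\frac{d\lambda}\lambda. \tag{5}$$
Let $u=dp/dq$ and $\bar u=|p|/|q|$. The minimum is attained by the positive part for $\lambda\ge\bar u$ and by the negative part otherwise. Moreover,
$$\int_{\bar u}^\infty(u-\lambda)_+\frac{d\lambda}\lambda+\int_0^{\bar u}(\lambda-u)_+\frac{d\lambda}\lambda=u\log\frac u{\bar u}-u+\bar u.$$
Integrating against $q$ proves (5).

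Apply (5) with $p=M_z\mu$ and $q=M_z\nu$, bound the minimum by $\Phi$, and integrate over $y_{1:t}$. Note that $\Phi(\mu-\lambda\nu)$ is at most $\sqrt\lambda$ and vanishes for $\lambda\ge B$. Lemma 3 gives
$$\mathbb E^{\pi,\mu}\,\mathrm{KL}(b^\mu_t\|b^\nu_t)\le(1-\ell_k)^{\lfloor t/k\rfloor/2}\int_0^B\frac{d\lambda}{\sqrt\lambda}=2\sqrt B\,(1-\ell_k)^{\lfloor t/k\rfloor/2}.$$
Pinsker's and Jensen's inequalities yield (4).

(ii) Given $\mu,\mu'$, let $\nu=(\mu+\mu')/2$. By the triangle inequality and linearity in the prior,
$$\begin{aligned}\mathbb E^{\pi,\mu}\,\mathrm{TV}(b^\mu_t,b^\nu_t)&\ge \mathrm{TV}(P_t^{\pi,\mu},P_t^{\pi,\nu})-\mathrm{TV}(Q_t^{\pi,\mu},Q_t^{\pi,\nu})\\&=\tfrac12\big[\mathrm{TV}(P_t^{\pi,\mu},P_t^{\pi,\mu'})-\mathrm{TV}(Q_t^{\pi,\mu},Q_t^{\pi,\mu'})\big].\end{aligned}$$
Let $(\pi,\mu,\mu')$ approach the infimum defining $\ell_t$. ∎

We next show that Gaussian noise always leaks. Let $\varphi_u$ denote the density of $\mathcal N(0,uI_d)$.

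**Proposition 1 (Direct sensor).** *For every measurable $f$, bounded or not, $\ell_1\ge\frac16e^{-54\kappa}$.*

*Proof.* Rescale so that $\sigma=1$, and set $v=1+\rho^2$. Fix an action and two priors. Let $\tilde\mu,\tilde\nu$ be the resulting laws of $f(s_0,a_0)$, and let $\delta$ be the maximum in Definition 1. There is a set $D$ with
$$(\tilde\mu*\varphi_1)(D^c)+(\tilde\nu*\varphi_1)(D)\le\delta. \tag{6}$$
Define $G(u)=(\tilde\mu*\varphi_u)(D)-(\tilde\nu*\varphi_u)(D)$. The measurements have laws $\tilde\mu*\varphi_v$ and $\tilde\nu*\varphi_v$, and further convolution cannot increase their distance. Hence
$$|G(u)|\le\sqrt\delta\qquad\text{for all }u\ge v. \tag{7}$$

Suppose $\rho^2\le1/2$. Then $\int\varphi_v^2/\varphi_1=(1-\rho^4)^{-d/2}\le e^\kappa$. Cauchy–Schwarz and (6) give $1-G(v)\le\sqrt{2e^\kappa\delta}$. Together with (7), this yields $\delta\ge e^{-\kappa}/6$. The case $\rho^2>1/2$ is treated in Appendix B. ∎

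For a general sensor, we use a coarse version of the final-state observability used in moving-horizon estimation [23]. Call (1) *$(k,D)$-observable* if any two runs with the same $a_{0:k-1}$ and $y_{1:k-1}$, from arbitrary initial states, satisfy
$$\|f(s_{k-1},a_{k-1})-f(s'_{k-1},a_{k-1})\|\le D\sigma(1+\|w\|+\|w'\|).$$
Here $w,w'$ stack the noises $(\xi_t,\zeta_t)_{t\le k-2}$ of the two runs.

**Proposition 2 (General sensor).** *A $(k,D)$-observable system has $\ell_k\ge\frac18e^{-21D^2dk}$.*

*Proof.* We may assume $\mathrm{TV}(Q_k^{\pi,\mu},Q_k^{\pi,\nu})\le1/2$. Couple the runs up to time $k-1$ so that their measurements, and hence their actions, agree with probability at least $1/2$. By Markov's inequality, each of $\|w\|,\|w'\|$ exceeds $4\sqrt{dk}$ with probability at most $1/8$.

So with probability at least $1/4$, the measurements agree and the conditional means of $s_k,s_k'$ are within $\Delta\sigma$, where $\Delta=9D\sqrt{dk}$. Two such Gaussians overlap in mass at least $\frac12e^{-\Delta^2/4}$. Couple them maximally and use the same final sensor noise. This gives $1-\mathrm{TV}(P_k^{\pi,\mu},P_k^{\pi,\nu})\ge\frac18e^{-\Delta^2/4}$. ∎

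### B. Error Analysis for Control

**Theorem 2 (Finite POMDPs).** *Consider a POMDP with $S$ states, $A$ actions, $Y$ observations and $\ell_k\ge\ell>0$. STC solves it to accuracy $\epsilon$ in time*
$$Y^2\,(SAH/\epsilon)^{O(k\ell^{-1}\log A)}.$$
*For an $\alpha$-observable POMDP, the exponent is $O(\alpha^{-2}\log A)$.*

*Proof.* Let $(\mathcal GU)(b)$ be the exact optimal value for payoff (3) under the reference dynamics. The denominators in (3) cancel the reference probabilities, so
$$(\mathcal GU)(b)=\max_\pi\mathbb E^{\pi,b}\Big[(1-\gamma)\sum_{t<L}\gamma^tr(s_t,a_t)+\gamma^LU(\beta_z)\Big].$$
Thus $\mathcal G$ preserves $[0,1]$-valued functions and is a $\gamma$-contraction in the supremum norm.

*Forgetting error.* The $L$-step Bellman equation expresses $V(b)$ by the same formula, with $V(b_L^b)$ in place of $U(\beta_z)$. Since $\beta_z=b^\nu_L$ and $b\le S\nu$, Theorem 1 and the choice of $L$ give
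$$\|\mathcal GV-V\|_\infty\le\eta. \tag{8}$$

*Change of measure.* Let $\omega$ be the law of $\beta_z$ under the reference dynamics with uniformly random actions. In that experiment, a leaf $z$ has probability $A^{-L}|M_z\nu|$. Under any $(\pi,b)$, its probability is at most $|M_zb|\le S|M_z\nu|$. Therefore
$$\|\mathcal GU-\mathcal GU'\|_\infty\le SA^L\|U-U'\|_{L^1(\omega)}. \tag{9}$$

*Statistical error.* Although it is only tabulated at some points, $U_{j-1}$ is a function on all beliefs. It is determined by $\mathcal T_1,\dots,\mathcal T_{j-1}$, so it is independent of $\mathcal T_j$. For each fixed $b$, Lemma 2 gives
$$\mathbb E|U_j(b)-(\mathcal GU_{j-1})(b)|\le S2^{-n}. \tag{10}$$
Integrating (10) against $\omega$ and using (9), we obtain
$$\mathbb E\|\mathcal GU_j-\mathcal G\mathcal GU_{j-1}\|_\infty\le S^2A^L2^{-n}\le\eta.$$

*Total error.* Let $e_j=\mathbb E\|\mathcal GU_j-V\|_\infty$. Inserting $\mathcal G\mathcal GU_{j-1}$ and $\mathcal GV$ and using (8) gives $e_j\le\gamma e_{j-1}+2\eta$. Since $e_0\le1$, we have $e_j\le\gamma^j+2H\eta$. By (10), the output has expected error at most
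$$\eta+e_{K-1}\le\gamma^{K-1}+3H\eta\le\epsilon.$$

*Cost.* Each tree involves at most $N=A^{18L}16^n\le16A^{22L}(S^2/\eta)^4$ calls. Each of the $K$ rounds evaluates its tree for at most $N$ beliefs. The total cost is $KN^2Y\,\mathrm{poly}(S,L)$.

*Controller.* Each step makes at most $AY$ calls to Algorithm 1. These estimate each optimal action value $Q^*(b_t,a)$ with expected error at most $\epsilon/(2AH)$. The greedy action therefore satisfies $\mathbb E[V(b_t)-Q^*(b_t,a_t)]\le\epsilon/H$. By telescoping, the controller loses $\sum_t\gamma^t\,\mathbb E[V(b_t)-Q^*(b_t,a_t)]\le\epsilon$.

Substituting $L$ gives the stated time. The last claim follows from (2). ∎

**Remark 1.** For fixed $A$ and $\alpha$, the time is polynomial. If $A$ grows with the other parameters, it is quasipolynomial. For finite-horizon observable POMDPs with unrestricted $A$, quasipolynomial time is necessary under the exponential time hypothesis [5].

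We can now give the guarantee for nonlinear control.

**Theorem 3 (Nonlinear output feedback).** *Under Assumption 1, if $\ell_k\ge\ell>0$, problem (1) can be solved to accuracy $\epsilon$ in time*
$$\Big(\frac{dkRAH}{\epsilon\ell}\Big)^{O(dk\ell^{-1}\log A)}.$$
*For the direct sensor and arbitrary measurable $f$ and $r$, the time is*
$$\Big(\frac{dRAH}\epsilon\Big)^{O(d\,e^{55\kappa}\log A)}.$$
*The implied constants are absolute.*

*Proof.* Build the finite model with $\delta=\min\{\epsilon/(34H),\ \ell/(56k)\}$. By Lemma 1, its leakage is at least $\ell/2$, except with probability $\delta$. Apply Theorem 2 with accuracy $\epsilon/2$. By Lemma 1, the expected error and the expected loss in (1) are each at most $\epsilon/2+16H\delta+\delta\le\epsilon$.

The first time bound follows from $Y\le S=(dR/\delta)^{O(d)}$. For the second, take $k=1$ and $\ell=\frac16e^{-54\kappa}$ from Proposition 1, so that $\ell^{-1}\log(1/\ell)=O(e^{55\kappa})$. ∎

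For fixed $d,\rho,A$, this is polynomial in $c_f/\sigma$, $H$ and $1/\epsilon$. By Proposition 2, the same holds for $(k,D)$-observable systems with fixed $k,D$.

If $A$ is fixed and $\rho=O(d^{-1/4})$, the exponent for the direct sensor is $O(d)$. In every dimension, output feedback then costs only a fixed power of the size of the state grid.

### C. Lower Bound

The randomized exponential time hypothesis states that, for some $c_0>0$, no bounded-error randomized algorithm decides 3-SAT on $n$ variables in time $O(2^{c_0n})$. In part (ii) below, algorithms are Turing machines that query $f$ and $r$ at rational points.

**Theorem 4.** *There is an absolute constant $C$ for which the following hold with the direct sensor, $A=2$ and $c_f=2\sigma\sqrt d$.*

*(i) For every $d$ and $\rho\le1$, some system has $\ell_k\le Cke^{-\kappa/C}$ for all $k$.*

*(ii) Let $\rho_d\in(0,1]$ be a nonincreasing rational sequence, computable in time $\mathrm{poly}(d)$, with $\kappa_d=d\rho_d^4\ge C\log d$ for large $d$. Assume the randomized exponential time hypothesis. Then no algorithm running in time $\exp(e^{\kappa_d/C})$ estimates $V(\mu_0)$ to within $1/4$, with probability $2/3$, on all such systems with $H\le e^{\kappa_d}$.*

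The proof is in Appendix C. By part (i), Theorem 1 and Proposition 1, the worst-case forgetting time is $e^{\Theta(d\rho^4)}$ when $\rho\le1$ and $d\rho^4$ is large.

Theorems 3 and 4 also locate a computational threshold. Let $A=2$, and allow $R$, $H$ and $1/\epsilon$ to be exponential in $d$. Time $2^{\mathrm{poly}(d)}$ suffices if $d\rho_d^4=O(\log d)$. Under the hypothesis, it does not suffice if $d\rho_d^4/\log d\to\infty$.

## V. Conclusion

Gaussian noise limits how long a system can hide information from a direct sensor. Combined with shared sample trees, this makes globally near-optimal nonlinear output feedback a polynomial-time problem when the dimension, noise ratio and number of actions are fixed.

The results concern complexity: the exponents are large, and we report no experiments. The hard instances use discontinuous dynamics and long horizons. The optimal dependence on $\rho$ as $\rho\to\infty$, and the case of continuous actions, remain open.

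## Appendix

### A. Proof of Lemma 1

Let $\psi$ be a scalar Gaussian density with standard deviation $\varsigma$. Let $\bar\psi$ be its average on each interval of a grid of mesh $h$. Then
$$\mathrm{TV}(\psi,\bar\psi)\le\frac h2\int|\psi'|\le\frac h{2\varsigma}. \tag{11}$$
Sum this over coordinates. For a Gaussian with covariance $\sigma^2I$ or $\tau^2I$, resampling uniformly within the cubes of the full tiling changes its law by at most $\delta/2$.

Define a *lifted process* as follows. From $(s,a)$, draw $i=[f(s,a)+\sigma\xi]$ and $s'\sim\mathsf U(i)$. Independently of $s'$, draw $j$ from the exact finite observation law at $i$, and then $y'\sim\mathsf U(j)$.

We compare one step of this process with (1). The laws of $s'$ differ by at most $3\delta/2$, because $\Pr(\|\xi\|^2>d/\delta)\le\delta$. Except with probability $\delta$, the true $s'$ has norm at most $c_f+\sigma\sqrt{d/\delta}$. For such $s'$, the conditional laws of $y'$ differ by at most $2\delta$:

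- moving $s'$ within its cube costs at most $h\sqrt d/(2\tau)\le\delta/2$;
- resampling $y'$ within its cube costs at most $\delta/2$;
- the event that $y'$ leaves the kept cubes costs at most $\delta$.

Thus the one-step laws differ by at most $5\delta$. Under any controller, the laws of $t$-step trajectories differ by at most $5t\delta$.

In the lifted process, $s_t$ has law $\mathsf U(i_t)$ given the cubes and measurements so far. The positions of the $y_t$ within their cubes are independent uniform noise. Hence the cubes follow the exact finite model, and any controller acts as a randomized controller of that model with the same expected rewards.

Replacing the finite model by its estimate adds $2\delta$ per step and $\delta$ to each reward. Values therefore differ by at most $(1-\gamma)\sum_t\gamma^t(7t\delta+\delta)\le8H\delta$. This proves part 1.

For part 2, take two priors and a deterministic controller of the estimated model. Lift the priors by $\mathsf U$, and run (1) with quantized measurements. Each true law of $(y_{1:k},s_k)$ is within $7k\delta$ of the lift of the corresponding finite law. Lifting to disjoint cubes preserves total variation. So each distance in Definition 1 changes by at most $14k\delta$, and its square by at most $28k\delta$. ∎

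### B. Proof of Proposition 1 for $\rho^2>1/2$

Let $t=\sqrt v\ge1$. On the ball $\|x\|^2\le8dt$, we have $\varphi_t\le e^{4dt}\varphi_1$. The complement has $\varphi_t$-mass at most $1/8$. By (6),
$$G(t)\ge\tfrac34-\delta e^{4dt}. \tag{12}$$

The function $G$ extends analytically to $\operatorname{Re}u>0$, where
$$|G(u)|\le2\int|\varphi_u|=2\Big(\frac{|u|}{\operatorname{Re}u}\Big)^{d/2}.$$
On the strip $0\le\operatorname{Re}w\le\pi/2$, put $u=t/2+v\sin w$ and $\Psi(w)=G(u)\,(t/(2u))^{d/2}$. Since $\operatorname{Re}u\ge t/2$, we have $|\Psi|\le2$. On the right edge, $u$ is real and at least $v$, so $|\Psi|\le\sqrt\delta$ by (7).

The point $u=t$ corresponds to $w=\arcsin(1/(2t))\ge1/(2t)$. Hadamard's three-lines theorem gives
$$|G(t)|\le2^{1+d/2}\,\delta^{1/(2\pi t)}.$$
Comparing with (12), either $\delta e^{4dt}\ge1/4$ or $2^{1+d/2}\delta^{1/(2\pi t)}\ge1/2$. Both imply $\delta\ge e^{-11dt}$. Finally, $dt\le4.9\,\kappa$ when $\rho^2>1/2$. ∎

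### C. Proof of Theorem 4

Take $\sigma=1$, $v=1+\rho^2$, $\lambda=\rho^2/40$ and $p=e^{-d\lambda^2/8}=e^{-\kappa/12800}$.

**Step 1: a wiretap code.** Let $I(u)=\frac12\log(1+1/u)$. Then $I(1)-I(v)\ge\rho^2/(4v)\ge5\lambda$. For each of $N_0$ messages $\theta$, draw $N_1=\lceil e^{d(I(v)+2\lambda)}\rceil$ independent codewords $x_{\theta j}\sim\varphi_1$.

Set $w_u(x,y)=\varphi_u(y-x)/\varphi_{1+u}(y)$, which has mean one over $x\sim\varphi_1$ for every $y$. If $x\sim\varphi_1$ and $y-x\sim\varphi_u$ are independent, then $\log w_u-dI(u)$ is half the difference of two $\chi^2_d$ variables. The standard bound $\Pr(|\chi_d^2-d|>d\lambda)\le2p$ gives
$$\Pr\big(|\log w_u-dI(u)|>d\lambda\big)\le4p.$$

For reliability, decode $s=x_{\theta j}+\xi$ as the unique codeword with $w_1(\cdot,s)\ge e^{d(I(1)-\lambda)}$. By Markov's inequality and a union bound, the expected average error is at most
$$4p+N_0N_1e^{-d(I(1)-\lambda)}\le6N_0p.$$

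For secrecy, split $w_v$ according to whether it exceeds $\Theta=e^{d(I(v)+\lambda)}$. The lower part has second moment at most $\Theta$ over $x\sim\varphi_1$. Hence, for each $\theta$,
$$\mathbb E\,\mathrm{TV}\Big(\frac1{N_1}\sum_j\varphi_v(\cdot-x_{\theta j}),\ \varphi_{1+v}\Big)\le4p+\frac12\sqrt{\Theta/N_1}\le5p.$$

Replace codewords of norm above $\sqrt{2d}$ by zero, and round the others to rational points within $e^{-d}$. This adds at most $3p$ to both expectations, and all codewords now have norm at most $2\sqrt d$. Let $\mathrm{dec}(s)$ be the message of the nearest codeword; nearest-codeword decoding minimizes the average codeword error. By Markov's inequality, with probability at least $0.9$, the decoding and secrecy errors are $O(N_0^2p)$ for all messages simultaneously.

**Step 2: embedding an unobserved chain.** Take a controlled Markov chain on the messages, with rational transition probabilities and rewards $\bar r(\theta)$. Choose a rational $h\in[\rho p/2,\rho p]$. Let $u(s)$ be the fractional part of $s^{(1)}/h$, where $s^{(1)}$ is the first coordinate.

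Set $r(s,a)=\bar r(\mathrm{dec}(s))$ and $f(s,a)=x_{\theta'j}$. Here $(\theta',j)$ is computed from $u(s)$ by inverse-transform sampling. If $u(s)$ were uniform, $\theta'$ would be a transition from $(\mathrm{dec}(s),a)$, and $j$ an independent uniform index.

Let $\mu_0$ be uniform on $N_1$ rational points. On this null set, redefine $r=1$ and let $f$ list the codewords of a chosen starting message.

Given a codeword and the measurement, $s^{(1)}$ is Gaussian with standard deviation $\rho/\sqrt v$. By (11), $u(s)$ is conditionally within $p$ of uniform. Thus, if $s=x_{\theta j}+\xi$ with $j$ uniform, the law of $(\mathrm{dec}(s),y,u(s))$ is within $\delta=O(N_0^2p)$ of the product of the point mass at $\theta$, $\varphi_{1+v}$ and the uniform law.

Compare $(\mathrm{dec}(s_{1:t}),y_{1:t},u(s_t))$ with an ideal process. In it, the messages follow the chain, the measurements are i.i.d. noise, and the last entry is independent and uniform. For a fixed controller, the next such tuple is generated from the current one by a Markov kernel. This kernel takes the ideal law at time $t$ to within $\delta$ of the ideal law at time $t+1$, because the index $j$ is uniform and is not retained.

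By induction, the laws differ by at most $t\delta$. Consequently, the values of any controller differ by at most $H\delta$.

**Step 3: part (i).** Use two absorbing messages, each with its own set of initial points. After $k$ steps, decoding shows that the joint laws are at distance at least $1-2k\delta$. The measurement laws are at distance at most $2k\delta$. Hence $\ell_k\le2k\delta=O(kp)$.

**Step 4: part (ii).** Given a 3-CNF formula with $n$ variables and $m\le8n^3$ clauses, use the following chain. From its starting state, it draws a uniformly random clause. It reads the next $n$ actions as an assignment, tracking whether that clause is satisfied. It then returns to the start if so, and otherwise enters an absorbing state. The reward is zero in the absorbing state and one elsewhere. This needs $N_0=2nm+2$ messages. Set $H=30nm$.

If the formula is satisfiable, the ideal value is one. Otherwise, since ideal actions are independent of the clauses drawn, each round fails with probability at least $1/m$. The ideal value is then at most $(1+(n+1)m)/H\le1/10$.

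For a large absolute constant $C_1$, the inequality $\kappa_d\ge C_1\log n$ implies $H\delta\le1/10$ and $H\le e^{\kappa_d}$. The true value is then at least $0.9$ in the satisfiable case and at most $0.2$ otherwise.

Choose the least such $d$. Since $\rho_d$ is nonincreasing, $\kappa_d\le C_1\log n+1$. For $C\ge2C_1$ and large $n$, this gives
$$d\le e^{\kappa_d/C}=O(\sqrt n).$$
The code has $2^{O(d)}\mathrm{poly}(n)$ words. So it can be generated, and each query answered, in time $2^{O(\sqrt n)}$.

The supposed algorithm would therefore decide satisfiability in time $2^{O(\sqrt n)}$, with success probability at least $0.9\cdot\frac23>\frac12$. Repetition makes the error small, contradicting the hypothesis. ∎
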